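\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pst}{p_{\mathrm{st}}}
\newcommand{\pgl}{p_{\mathrm{gl}}}
\newcommand{\ploc}{p_{\mathrm{loc}}}

\title{Sharp bounds on the excess rank of increasing rank Riemannian methods for Lyapunov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Increasing rank Riemannian methods for $AXM+MXA=C$, with $A$ and $M$ symmetric positive definite and $C$ positive semidefinite, minimize the energy norm of the error at each rank and stop when the relative residual is at most $\tau$. We determine how far the final rank can exceed the lowest rank that passes the same test, assuming that the fixed-rank problems are solved to stationarity. Let $\kappa$ be the condition number of the pencil $(A,M)$. For $M=I$, $\rank C=1$ and any fixed $\tau\in(0,1)$, the worst-case excess as $\kappa\to\infty$ is asymptotic to $\log^2\kappa/(4\pi^2)$, both for global minimizers and for the most favorable stationary points. For the least favorable local minimizers it is asymptotic to $\log^2\kappa/(2\pi^2)$. In particular, there are equations whose lowest rank is bounded independently of $\kappa$, while every stationary point of rank below a fixed multiple of $\log^2\kappa$ has relative residual $1-o(1)$. For $\tau\le\kappa^{-1/2}$, the first bound is already attained asymptotically by a shifted one-dimensional Laplacian of large order with a random right-hand side. The upper bounds extend to general $M$ and $C$.

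\medskip
\noindent\textbf{Keywords:} Generalized Lyapunov equations, Riemannian optimization, Increasing rank method, Lower bounds, Orthogonal polynomials
\end{abstract}

\section{Introduction}

We study low-rank approximate solutions of
\begin{equation}\label{eq:lyap}
AXM+MXA=C,
\end{equation}
where $A,M\in\mathbb{R}^{n\times n}$ are symmetric positive definite and $C$ is symmetric positive semidefinite of rank $m\ge1$. The exact solution is denoted by $X^*$. The method IRRLyap of Huang and Huang~\cite{HH}, which builds on Vandereycken and Vandewalle~\cite{VV}, minimizes
\[
h(X)=\tr(XAXM)-\tr(XC)
\]
over positive semidefinite matrices of rank $p$. It raises $p$ until
\begin{equation}\label{eq:test}
\res(X):=\|R(X)\|_F/\|C\|_F\le\tau,\qquad R(X):=C-AXM-MXA.
\end{equation}
In~\cite{HH} the method is recommended for users who want the rank to be as low as possible. The support for this recommendation is numerical, since the theorems there concern a fixed rank.

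Minimizing $h$ minimizes the energy norm of the error, whereas~\eqref{eq:test} measures the residual. We ask how much rank this difference costs, and whether a better inner solver or rank update could recover it.

\subsection{Contributions}

Scale $A$ so that the eigenvalues of $M^{-1}A$ lie in $[1,\kappa]$. Put $\ell=\log\kappa$, and let $\chi$ be an upper bound for the condition number of $M$. Let $p_*(\tau)$ be the lowest rank of a positive semidefinite matrix that satisfies~\eqref{eq:test}.

Our main result is a lower bound for \emph{all} stationary points (Theorem~\ref{thm:power}). For fixed $\alpha\in(0,1/2)$, large $\kappa$ and sufficiently large $n$, we give an equation with $M=I$ and $m=1$ for which $p_*(\tau)$ is bounded in terms of $\alpha$ and $\tau$ alone, while every stationary point of rank up to
\[
(1-2\alpha-o(1))\frac{\ell^2}{4\pi^2}
\]
has relative residual above $1-1/\ell$. Thus no initial guess, rank update, metric, retraction or preconditioner lets the method stop earlier, as long as its inner problems are solved to stationarity. Three further results complete the picture.
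\begin{enumerate}
\item The constant $1/(4\pi^2)$ is optimal. For every equation~\eqref{eq:lyap} and every $\tau$, global minimizers pass the test once the rank exceeds $p_*(\tau)$ by $m\bigl(\ell\log(\kappa^{1/4}\chi)/\pi^2+O(\ell+\log\chi)\bigr)$. For local minimizers the same holds with $\kappa^{1/2}$ in place of $\kappa^{1/4}$ (Theorem~\ref{thm:upper}).
\item For $m=1$ and $\tau\le1/(\chi\sqrt\kappa)$, the first of these bounds is attained to leading order, including its dependence on $\chi$ (Theorem~\ref{thm:lap}). For $\chi=1$ the example is the tridiagonal test matrix of~\cite{HH} plus a multiple of the identity, with $n\to\infty$.
\item For $M=I$ and every $m$, the bound for local minimizers is attained to leading order by a minimizer with positive definite Hessian (Theorem~\ref{thm:local}).
\end{enumerate}
These statements are asymptotic in $\kappa$. At $\kappa=10^6$ the leading term $\ell^2/(4\pi^2)$ is below $5$, so they do not conflict with the experiments in~\cite{HH}.

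\subsection{Related Work}

\paragraph{Rank bounds.} The standard estimates come from the alternating direction implicit (ADI) iteration and Zolotarev numbers; see Beckermann and Townsend~\cite{BT}. They imply that rank $O(m\ell\log(\kappa\chi/\tau))$ suffices for a global minimizer, but they do not compare this rank with $p_*(\tau)$ for the given equation. Our upper bounds apply ADI steps to a given low-rank matrix, as in the proof of \cite[Theorem~2.1]{BT}, with shifts supplied by a lemma of Ganelius~\cite{Ga}. We know of no earlier upper or lower bound on the difference between the rank needed by stationary points and $p_*(\tau)$.

\paragraph{Stationary points and $\mathcal H_2$ approximation.} Benner and Breiten~\cite{BB} linked the minimization of $h$ to $\mathcal H_2$-optimal model reduction. ADI and Galerkin projection agree when the shifts are the Ritz values, and the residual is then orthogonal to the projection space~\cite{DKS,FG}. Lemma~\ref{lem:op} restates these facts. The orthogonality relation in it is classical in $L^2$ rational approximation of Markov functions, where Baratchart, Stahl and Wielonsky~\cite{BSW} obtained error asymptotics for a fixed measure and growing degree. Our results concern growing $\kappa$ and all stationary points of a given finite rank. ADI shifts that target the residual directly are studied in~\cite{Ku}.

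\subsection{Outline}

Section~\ref{sec:pre} collects known tools, and Section~\ref{sec:prob} defines the ranks to be compared. Stationary points are described in Section~\ref{sec:stat}. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries and Notation}\label{sec:pre}

We assume $\kappa\ge16$. Logarithms are natural, constants in $O(\cdot)$ are absolute, and $\lambda_j(X)$ is the $j$th largest eigenvalue of $X$.

\paragraph{Reduction to $M=I$.} The substitution
\[
\hat A=M^{-1/2}AM^{-1/2},\qquad \hat C=M^{-1/2}CM^{-1/2},\qquad \hat X=M^{1/2}XM^{1/2}
\]
preserves $h$, rank and semidefiniteness. It therefore preserves stationary points and minimizers, and $R=M^{1/2}\hat RM^{1/2}$. When $M=I$, we write matrix entries in an orthonormal eigenbasis of $A$, with eigenvalues $a_i\in[1,\kappa]$. The squared energy error is then
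\begin{equation}\label{eq:energy}
\mathcal E(X):=2\bigl(h(X)-h(X^*)\bigr)=\sum_{i,j}(a_i+a_j)(X^*-X)_{ij}^2=\sum_{i,j}\frac{R(X)_{ij}^2}{a_i+a_j}.
\end{equation}

\paragraph{Blaschke products.} A \emph{product of degree $k$} is a function
\[
B=\frac{q}{\tilde q},\qquad q(\lambda)=\prod_{j=1}^k(\lambda-\sigma_j),\qquad \tilde q(\lambda)=\prod_{j=1}^k(\lambda+\sigma_j),\qquad \sigma_j>0.
\]
For $\lambda>0$ we have $|B(\lambda)|\le1$ and
\begin{equation}\label{eq:elem}
1-B(\lambda)^2\le\sum_j\frac{4\lambda\sigma_j}{(\lambda+\sigma_j)^2},\qquad -\log|B(e^u)|=\sum_jG(u-\log\sigma_j),
\end{equation}
where
\[
G(v)=\log\coth\frac{|v|}2=\int_{|v|}^\infty\frac{\mathrm{d}t}{\sinh t},\qquad \int_0^\infty G(v)\dd v=\int_0^\infty\frac{t\dd t}{\sinh t}=\frac{\pi^2}4.
\]
The next lemma is the usual description of $k$ ADI steps started at $X_0$.

\begin{lemma}\label{lem:adi}
Let $M=I$, let $X_0\succeq0$, and let $B$ have degree $k$. Then $X_1=X^*-B(A)(X^*-X_0)B(A)$ satisfies
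\[
X_1\succeq0,\qquad \rank X_1\le\rank X_0+mk,\qquad R(X_1)=B(A)R(X_0)B(A).
\]
If $X_0=0$ and $C=bb^T$, the range of $X_1$ is $\mathcal V_B:=\{g(A)\tilde q(A)^{-1}b:\ g\text{ a polynomial},\ \deg g<k\}$.
\end{lemma}

\begin{proof}
Put $\phi_j(x)=(x+\sigma_j)^{-1}\prod_{i<j}(x-\sigma_i)/(x+\sigma_i)$. A telescoping sum gives $1-B(x)B(y)=(x+y)\sum_j2\sigma_j\phi_j(x)\phi_j(y)$. Hence
\[
X_1=B(A)X_0B(A)+\sum_j2\sigma_j\phi_j(A)C\phi_j(A).
\]
The $\phi_j$ form a basis of $\{g/\tilde q:\deg g<k\}$. The residual formula holds because $B(A)$ commutes with $A$.
\end{proof}

\paragraph{Two classical estimates.} Let $Z_k$ be the minimum of $\max_{[1,\kappa]}B^2$ over products of degree $k$. We call a minimizer a \emph{Zolotarev product} for $[1,\kappa]$; other intervals are obtained by scaling. By \cite[Section~3]{BT},
\begin{equation}\label{eq:zolo}
e^{-\pi^2k/\Lambda}\le Z_k\le4e^{-\pi^2k/\Lambda},
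\end{equation}
where $\Lambda$ is the Gr\"otzsch ring function at $1/\kappa$ and satisfies $\ell\le\Lambda\le\log(4\kappa)$.

Ganelius's lemma \cite{Ga}, in the form of \cite[Theorem~4.2]{TOS}, says the following. For every $\rho>0$ there is $c_\rho$ such that, for every $k\ge1$, some product of degree $k$ satisfies $\max_{0\le x\le1}x^\rho|B(x)|\le c_\rho e^{-\pi\sqrt{k\rho}}$. Take $\rho=\theta/2$ with $\theta\in\{1/2,1\}$, substitute $x=\lambda/\kappa$, and require $\pi\sqrt{2k\theta}\ge\theta\ell+2\log c_\rho$. This gives a product with
\begin{equation}\label{eq:gan}
B(\lambda)^2\le\lambda^{-\theta}\ \text{ on }[1,\kappa],\qquad \deg B\le\frac{\theta\ell^2}{2\pi^2}+O(\ell).
\end{equation}
Replacing each zero $\sigma_j$ by $\kappa/\sigma_j$ gives $B(\lambda)^2\le(\lambda/\kappa)^\theta$ instead.

\section{Problem Statement}\label{sec:prob}

The fixed-rank problem of~\cite{HH} is to minimize $f(Y)=h(YY^T)$ over $\mathbb{R}^{n\times p}_*/\mathcal O_p$, the matrices of full column rank modulo orthogonal transformations. We identify the class of $Y$ with $X=YY^T$. Since $\nabla f(Y)=-2R(X)Y$, a matrix $X\succeq0$ is a \emph{stationary point} of the problem of its own rank exactly when $R(X)X=0$. Local and global minimizers are also understood within their own rank.

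For $0<\tau<1$ we compare $p_*(\tau)$ with the following ranks:
\begin{itemize}
\item $\pst(\tau)$, the lowest rank of a stationary point that satisfies~\eqref{eq:test};
\item $\pgl(\tau)$, the least $p$ such that all global minimizers of rank at least $p$ satisfy~\eqref{eq:test};
\item $\ploc(\tau)$, defined in the same way with local minimizers.
\end{itemize}
Global minimizers exist for all $p\le\rank X^*$ (see Section~\ref{sec:stat}), so $p_*\le\pst\le\pgl\le\ploc$. A method that reaches a stationary point at each rank cannot pass the test below rank $\pst$. If it raises the rank by one at a time, it passes by rank $\ploc$ when it finds local minimizers, and by rank $\pgl$ when it finds global ones.

Theorem~\ref{thm:main} summarizes our results for the standard equation. Its proof is completed at the end of Section~\ref{sec:low}.

\begin{theorem}\label{thm:main}
Fix $\tau\in(0,1)$. Take suprema over all $n$ and all equations~\eqref{eq:lyap} with $M=I$, $\rank C=1$ and the spectrum of $A$ in $[1,\kappa]$. Then, as $\kappa\to\infty$,
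\[
\sup(\pst-p_*)\sim\sup(\pgl-p_*)\sim\frac{\log^2\kappa}{4\pi^2},\qquad \sup(\ploc-p_*)\sim\frac{\log^2\kappa}{2\pi^2}.
\]
\end{theorem}

Lower bounds on $\pst$ also apply to sufficiently accurate inexact solves. Let $P_X$ be the orthogonal projector onto the range of $X$. In the main metric of~\cite{HH}, which is the Frobenius metric on $X$, the norm of the Riemannian gradient is at least $\|R(X)P_X\|_F$.

\begin{proposition}\label{prop:inexact}
For each equation and each $\tau$ there is $\delta>0$ such that no $X\succeq0$ with $\rank X<\pst(\tau)$ and $\|R(X)P_X\|_F\le\delta$ satisfies~\eqref{eq:test}.
\end{proposition}

\begin{proof}
Otherwise there are $X_k\succeq0$ of rank below $\pst$ that satisfy~\eqref{eq:test} and $R(X_k)P_{X_k}\to0$. The test bounds $X_k$, so $R(X_k)X_k\to0$. Any limit point is a stationary point of rank below $\pst$ that satisfies~\eqref{eq:test}, a contradiction.
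\end{proof}

\section{Structure of Stationary Points}\label{sec:stat}

In this section $M=I$. Let $X=YY^T$ be stationary, and write $R=R(X)$ and $\Delta=Y\xi^T+\xi Y^T$ for $\xi\in\mathbb{R}^{n\times p}$. Then
\[
f(Y+t\xi)=f(Y)+t^2Q(\xi)+O(t^3),\qquad Q(\xi)=\tr(\Delta A\Delta)-\tr(\xi^TR\xi).
\]
The Riemannian Hessian is positive semidefinite when $Q\ge0$. It is positive definite when $Q(\xi)>0$ for all $\xi$ with $\Delta\ne0$.

Lemma~\ref{lem:stat} relates the residual to the smallest positive eigenvalue of $X$. Part~(iii) is a variant of the criterion in \cite[Theorem~6.2]{HH}.

\begin{lemma}\label{lem:stat}
Let $X$ be stationary of rank $p\ge1$, and put $P=P_X$ and $\beta=\lambda_p(X)$.
\begin{enumerate}
\item[(i)] $R=(I-P)C(I-P)$. Hence $R\succeq0$, $\rank R\le m$ and $X\preceq X^*$.
\item[(ii)] If the Hessian is positive semidefinite, then $\|R\|_2\le2\kappa\beta$.
\item[(iii)] If $R\preceq\eta A$ with $0\le\eta<\beta$, then the Hessian is positive definite.
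\item[(iv)] If $C=bb^T$ and $r=(I-P)b$, then $\beta\,r^TAr\ge2\|r\|^4$. In particular, $\|R\|_2\le\kappa\beta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $RP=0$ we get $R=(I-P)R(I-P)$, and $(I-P)X=0$ removes the terms containing $X$. Moreover, $X^*-X=\int_0^\infty e^{-tA}Re^{-tA}\dd t\succeq0$.

(ii) Choose unit vectors $u,v$ with $Yv=\sqrt\beta\,u$, so that $Xu=\beta u$ and $Y^TYv=\beta v$. For a unit vector $z$ with $Pz=0$, take $\xi=zv^T$. Then $\Delta^2=\beta(uu^T+zz^T)$, and $Q(\xi)\ge0$ gives $z^TRz\le2\kappa\beta$. Now use~(i).

(iii) Since $RY=0$, we have $\Delta R\Delta=Y\xi^TR\xi Y^T$. Therefore
\[
\beta\tr(\xi^TR\xi)\le\tr(\Delta R\Delta)\le\eta\tr(\Delta A\Delta),
\]
and $Q(\xi)\ge(1-\eta/\beta)\tr(\Delta A\Delta)$.

(iv) With $u$ as above, $Ru=0$ reads $\beta Au+XAu=(b^Tu)b$. Multiplying by $u^T$ and by $r^T$ gives
\[
2\beta\,u^TAu=(b^Tu)^2,\qquad \beta\,r^TAu=(b^Tu)\|r\|^2.
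\]
Thus $2\|r\|^4u^TAu=\beta(r^TAu)^2\le\beta\,(r^TAr)(u^TAu)$. Finally, $\|R\|_2=\|r\|^2$ by~(i).
\end{proof}

A minimizer of $h$ over positive semidefinite matrices of rank at most $p$ exists by coercivity, and it is stationary. If its rank is below $p$, then $X+tzz^T$ is feasible for all $t\ge0$ and all $z$, so $R\preceq0$. Together with $R\succeq0$ this gives $X=X^*$. Hence the minimizer has rank exactly $p$ whenever $p\le\rank X^*$, as observed in~\cite{VV}.

\paragraph{Rank-one right-hand sides.} For $C=bb^T$, the \emph{spectral measure} is $\sum_ib_i^2\delta_{a_i}$. Given a finite positive measure $\mu$ on $[1,\kappa]$, we call a product $B=q/\tilde q$ of degree $p$ \emph{$\mu$-stationary} if
\begin{equation}\label{eq:orth}
\int q\,g\,\frac{\mathrm{d}\mu}{\tilde q^2}=0\qquad\text{for all polynomials $g$ with }\deg g<p.
\end{equation}
If $\mu$ has infinite support, $q$ is then the monic orthogonal polynomial of degree $p$ for $\mathrm{d}\mu/\tilde q^2$. Its zeros are simple and lie in $(1,\kappa)$. The following correspondence is essentially known \cite{BB,DKS,FG}.

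\begin{lemma}\label{lem:op}
Let $C=bb^T$ have spectral measure $\mu$.
\begin{enumerate}
\item[(i)] Let $X$ be stationary of rank $p$, and let the zeros of $B$ be the Ritz values of $A$ on the range of $X$. Then $B$ is $\mu$-stationary and $R(X)=rr^T$ with $r=B(A)b$. In particular, $\res(X)=\int B^2\dd\mu\big/\int\mathrm{d}\mu$.
\item[(ii)] If $B$ is $\mu$-stationary of degree $p$ and $\mu$ has at least $p$ atoms, then $X^*-B(A)X^*B(A)$ is stationary of rank $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v_1,\dots,v_p$ be orthonormal Ritz vectors with Ritz values $\sigma_j$. Since $XAv_j=\sigma_jXv_j$, the equation $Rv_j=0$ becomes $(A+\sigma_jI)Xv_j=(b^Tv_j)b$. The vectors $Xv_j$ form a basis of the range of $X$. Hence the $\sigma_j$ are distinct, and by partial fractions this range is $\mathcal V_B$.

Now $\mathcal V_B$ is the Krylov space of $A$ and $y=\tilde q(A)^{-1}b$ of dimension $p$. If $T$ is the compression of $A$ to it, then $P_Xq(A)y=q(T)y=0$ by the Cayley--Hamilton theorem. This is~\eqref{eq:orth}. Also $b-B(A)b=(\tilde q-q)(A)y\in\mathcal V_B$, so $(I-P_X)b=B(A)b$. Apply Lemma~\ref{lem:stat}(i).

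(ii) By Lemma~\ref{lem:adi}, the range is $\mathcal V_B$, which has dimension $p$, and the residual is $rr^T$ with $r=B(A)b$. Condition~\eqref{eq:orth} says that $r\perp\mathcal V_B$.
\end{proof}

\paragraph{Passing to a continuous measure.} Suppose that $\mu_n\to\mu$ weakly on $[1,\kappa]$. Any sequence of $\mu_n$-stationary products of a fixed degree with zeros in $[1,\kappa]$ has a subsequence whose zeros converge. The convergence of the products is then uniform on $[1,\kappa]$, so the limit is $\mu$-stationary. Consequently, for continuous $w>0$, a strict lower bound on $\int B^2w\dd\mu/\int w\dd\mu$ for all $\mu$-stationary products of degree at most $p$ persists in a weak neighborhood of $\mu$. We refer to this as the \emph{compactness argument}.

\section{Upper Bounds}\label{sec:up}

The bounds in this section hold for every equation~\eqref{eq:lyap}, and the excess does not depend on $\tau$ or $n$.

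\begin{theorem}\label{thm:upper}
For $\theta\in\{1/2,1\}$ there is an integer
\[
k_\theta\le\frac{\theta\ell^2}{2\pi^2}+\frac{\ell\log\chi}{\pi^2}+O(\ell+\log\chi),
\]
depending only on $\theta$, $\kappa$ and $\chi$, such that the following points satisfy~\eqref{eq:test}:
\begin{enumerate}
\item[(i)] every global minimizer of rank $p\ge p_*(\tau)+mk_{1/2}$;
\item[(ii)] every stationary point of rank $p\ge p_*(\tau)+m(k_1+1)$ with positive semidefinite Hessian. If $m=1$, the condition on the Hessian can be dropped.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiply the reflected product from~\eqref{eq:gan} by a Zolotarev product of degree $\lceil\log(4\kappa)\log(4\chi)/\pi^2\rceil$. This gives a product $B$ of degree $k_\theta$ with
\[
B(\lambda)^2\le\chi^{-1}(\lambda/\kappa)^\theta\quad\text{on }[1,\kappa].
\]
Let $X_0\succeq0$ have rank $p_*(\tau)$ and satisfy~\eqref{eq:test}. Pass to $M=I$ as in Section~\ref{sec:pre}, drop the hats, and put $R_0=R(X_0)$. The transformation changes the ratio of two residual norms by a factor of at most $\chi$. It therefore suffices to prove $\|R(X)\|_F\le\|R_0\|_F/\chi$ for the points $X$ in the statement. Let $X_1$ be as in Lemma~\ref{lem:adi}.

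(i) Take $\theta=1/2$. Since $\rank X_1\le p$, continuity of $h$ gives $\mathcal E(X)\le\mathcal E(X_1)$. By~\eqref{eq:energy},
\[
\|R(X)\|_F^2\le2\kappa\,\mathcal E(X_1)\le\frac1{\chi^2}\sum_{i,j}(R_0)_{ij}^2\,\frac{2\sqrt{a_ia_j}}{a_i+a_j}\le\frac{\|R_0\|_F^2}{\chi^2}.
\]

(ii) Take $\theta=1$. Then
\[
\|X^*-X_1\|_F^2\le\frac1{\chi^2\kappa^2}\sum_{i,j}(R_0)_{ij}^2\,\frac{a_ia_j}{(a_i+a_j)^2}\le\frac{\|R_0\|_F^2}{4\chi^2\kappa^2}.
\]
As $\rank X_1\le p-m$, the Eckart--Young theorem gives $\sqrt m\,\lambda_p(X^*)\le\|X^*-X_1\|_F$. By parts (i) and (ii) of Lemma~\ref{lem:stat}, or (i) and (iv) when $m=1$,
\[
\|R(X)\|_F\le\sqrt m\,\|R(X)\|_2\le2\kappa\sqrt m\,\lambda_p(X)\le2\kappa\sqrt m\,\lambda_p(X^*)\le\|R_0\|_F/\chi.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:low}

\subsection{All Stationary Points, for a Fixed Tolerance}

Fix $\alpha\in(0,1/2)$, put $\gamma=1/2-\alpha$, and consider
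\begin{equation}\label{eq:power}
M=I,\qquad A=\operatorname{diag}(a_1,\dots,a_n),\quad a_i=\kappa^{i/n},\qquad C=bb^T,\quad b_i=(\ell a_i^\alpha/n)^{1/2}.
\end{equation}
As $n\to\infty$, the spectral measures $\mu_n$ converge weakly to
\[
\mathrm{d}\mu=\lambda^{\alpha-1}\dd\lambda\quad\text{on }[1,\kappa].
\]
The norm of $b$ comes mainly from the large eigenvalues, but the energy comes mainly from the small ones. We show that every stationary point must resolve the small eigenvalues first.

Lemma~\ref{lem:comp} reduces the study of arbitrary stationary points to that of global minimizers. Its proof is a sliding argument in the sense of~\cite{BN}. It uses Markov's theorem \cite[Theorem~6.12.2]{Sz}: if two positive continuous weights on an interval have an increasing ratio $W/w$, then each zero of an orthogonal polynomial for $w$ lies below the corresponding zero for $W$.

\begin{lemma}\label{lem:comp}
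Let $B$ and $B'$ be $\mu$-stationary, with zeros $\sigma_1>\dots>\sigma_p$ and $\sigma'_1>\dots>\sigma'_{p'}$, where $1\le p<p'$. Then $\sigma_j<\sigma'_j$ for all $j\le p$.
\end{lemma}

\begin{proof}
Suppose that $t=\max_{j\le p}\sigma_j/\sigma_j'\ge1$, and put $s_j=t\sigma_j'$. For $p\le k\le p'$ define
\[
W_k(\lambda)=\lambda^{\alpha-1}\,\mathbf 1_{[t,t\kappa]}(\lambda)\prod_{j\le k}(\lambda+s_j)^{-2}.
\]
Let $x_1^{(k)}>\dots>x_k^{(k)}$ be the zeros of its orthogonal polynomial $q_k$ of degree $k$. Scaling~\eqref{eq:orth} for $B'$ by $t$ shows that $x_j^{(p')}=s_j$.

The $x_j^{(k)}$ are the eigenvalues of the quadratic form $\int\lambda g^2W_k$ relative to $\int g^2W_k$ on polynomials $g$ of degree below $k$. The eigenvectors are $q_k(\lambda)/(\lambda-x_j^{(k)})$. For $k>p$ we have $W_{k-1}=(\lambda+s_k)^2W_k$, so restriction to the hyperplane $g(-s_k)=0$ gives the eigenvalues $x_j^{(k-1)}$. The eigenvalues $x_j^{(k)}$ are simple and no eigenvector lies in this hyperplane. Cauchy interlacing is therefore strict, and $x_j^{(k-1)}<x_j^{(k)}$. It follows that
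\[
x_j^{(p)}<s_j\qquad(j\le p).
\]

The $\sigma_j$ are the zeros of the orthogonal polynomial of degree $p$ for
\[
w(\lambda)=\lambda^{\alpha-1}\,\mathbf 1_{[1,\kappa]}(\lambda)\prod_{j\le p}(\lambda+\sigma_j)^{-2}.
\]
On $[1,t\kappa]$, replace the indicator in $w$ by $e^{-N(\lambda-\kappa)_+}$ and the indicator in $W_p$ by $e^{-N(t-\lambda)_++\lambda/N}$. Because $\sigma_j\le s_j$, the ratio $W_p/w$ of the modified weights is increasing. Apply Markov's theorem and let $N\to\infty$. The moments converge, hence so do the zeros, and we obtain $\sigma_j\le x_j^{(p)}$.

Thus $\sigma_j<t\sigma_j'$ for every $j\le p$, contrary to the definition of $t$.
\end{proof}

Next we show that a global minimizer with a large Ritz value gains little over its predecessor. Put
\[
\Phi(B)=\iint\frac{B(x)^2B(y)^2}{x+y}\dd\mu(x)\dd\mu(y),\qquad H(s)=\int\frac{\mathrm{d}\mu(\lambda)}{\lambda+s}.
\]

\begin{lemma}\label{lem:gain}
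For every $N\ge1$ there are $\mu$-stationary products $B_0=1,B_1,\dots,B_N$ such that $B_j$ minimizes $\Phi$ among products of degree $j$ and
\[
\Phi(B_{j-1})-\Phi(B_j)\le2s_jH(s_j)^2\qquad(1\le j\le N),
\]
where $s_j$ is the largest zero of $B_j$.
\end{lemma}

\begin{proof}
We first prove the statement with $\mu_n$ in place of $\mu$, for $n>N$. Here $X^*$ is a diagonally scaled Cauchy matrix and has rank $n$. Let $X$ be a global minimizer of rank $j$, and let $B_j$ be its product from Lemma~\ref{lem:op}. By~\eqref{eq:energy}, $\mathcal E(X)=\Phi(B_j)$. For any other product $B$ of degree $j$, Lemma~\ref{lem:adi} gives a feasible matrix with squared energy error $\Phi(B)$. Hence $B_j$ minimizes $\Phi$.

Let $v$ be the unit Ritz vector for $s=s_j$, and put $t=1/(v^TX^+v)$, where $X^+$ is the pseudoinverse. Then $X-tvv^T$ is positive semidefinite of rank $j-1$. The identity $v^TR(X)v=0$ and two applications of the Cauchy--Schwarz inequality give
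\[
t\le v^TXv=\frac{(b^Tv)^2}{2s}\le\frac{v^T(A+sI)v\cdot b^T(A+sI)^{-1}b}{2s}=H(s).
\]
Using $v^TR(X)v=0$ once more,
\[
\Phi(B_{j-1})\le\mathcal E(X-tvv^T)=\mathcal E(X)+2st^2\le\Phi(B_j)+2sH(s)^2.
\]
Now let $n\to\infty$ along a subsequence on which the zeros of $B_1,\dots,B_N$ converge. All the stated properties pass to the limit.
\end{proof}

We can now prove the main lower bound. The estimate of $\Phi$ through the integral of $\log|B|$ in Step~1 goes back to Newman~\cite{Ne}.

\begin{theorem}\label{thm:power}
Fix $\alpha\in(0,1/2)$ and put $K=4/\alpha+2/(1-2\alpha)$. There is $\kappa_0(\alpha)$ such that, for $\kappa\ge\kappa_0(\alpha)$, $\tau\in(0,1)$ and $n\ge n_0(\alpha,\kappa,\tau)$, equation~\eqref{eq:power} has the following properties.
\begin{enumerate}
\item[(i)] Every stationary point $X$ with $\displaystyle\rank X\le\frac{1-2\alpha}{4\pi^2}(\ell-K\log\ell)^2$ has $\res(X)>1-1/\ell$.
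\item[(ii)] $\displaystyle p_*(\tau)\le\Bigl\lceil\frac{\log^2(8/\tau)}{\pi^2\alpha}\Bigr\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c$ denotes positive constants that depend only on $\alpha$. Put $U=\lceil\ell-K\log\ell\rceil$, so that $1\le U\le\ell$ for large $\kappa$. Rank zero is trivial, so let $B$ be $\mu$-stationary of degree $p$, with
\[
1\le p\le\frac{\gamma U^2}{2\pi^2},
\]
and let $s$ be its largest zero. Take $B_0,\dots,B_N$ from Lemma~\ref{lem:gain} with $N=\lceil\ell^2\rceil>p$.

\emph{Step 1: the optimal energy error is large.} Put $g(u)=B_p(e^u)^2e^{-\gamma u}$. Then
\[
\Phi(B_p)=\int_0^\ell\!\!\int_0^\ell\frac{g(u)g(v)}{2\cosh((u-v)/2)}\dd u\dd v\ge\frac13\sum_{i=1}^U\Bigl(\int_{i-1}^ig\Bigr)^2\ge\frac U3\Bigl(\frac1U\int_0^Ug\Bigr)^2.
\]
By~\eqref{eq:elem} and $\int_{\mathbb R}G=\pi^2/2$, we have $\int_0^U\log g\ge-\pi^2p-\gamma U^2/2\ge-\gamma U^2$. Jensen's inequality gives
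\begin{equation}\label{eq:step1}
\Phi(B_p)\ge\tfrac13e^{-2\gamma U}.
\end{equation}

\emph{Step 2: all zeros of $B$ are small.} We have $H(x)\le\pi x^{\alpha-1}/\sin(\pi\alpha)$, and hence $2xH(x)^2\le cx^{-2\gamma}$. By Lemma~\ref{lem:comp}, $s_j>s$ for every $j>p$. By~\eqref{eq:zolo}, $Z_N\le1/\kappa$. Comparing $B_N$ with a Zolotarev product therefore gives $\Phi(B_N)\le c\kappa^{2\alpha-2}\le cs^{-2\gamma}$. Summing the inequalities of Lemma~\ref{lem:gain}, we obtain
\[
\Phi(B_p)\le\Phi(B_N)+\sum_{j=p+1}^Ncs_j^{-2\gamma}\le c\,\ell^2s^{-2\gamma}.
\]
Together with~\eqref{eq:step1}, this yields $s\le c\,\ell^{1/\gamma}e^U$.

\emph{Step 3: the residual is large.} For $\sigma>0$,
\[
\int_0^\infty\frac{4\lambda\sigma}{(\lambda+\sigma)^2}\lambda^{\alpha-1}\dd\lambda=\frac{4\pi\alpha}{\sin\pi\alpha}\,\sigma^\alpha.
\]
The mass of $\mu$ is $(\kappa^\alpha-1)/\alpha$. By~\eqref{eq:elem}, Step~2 and $K=4/\alpha+1/\gamma$,
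\[
1-\frac{\int B^2\dd\mu}{\int\mathrm{d}\mu}\le c\,p\Bigl(\frac s\kappa\Bigr)^\alpha\le c\,\ell^{2+\alpha/\gamma}e^{-\alpha(\ell-U)}\le\frac c{\ell^2}.
\]
This is below $1/\ell$ for large $\kappa$. Lemma~\ref{lem:op} and the compactness argument prove~(i).

For (ii), put $\delta=(\tau/4)^{1/\alpha}$. The part of $\mu$ below $\delta\kappa$ carries a fraction at most $\delta^\alpha=\tau/4$ of its mass. By~\eqref{eq:zolo}, a Zolotarev product for $[\delta\kappa,\kappa]$ of degree $\lceil\log(4/\delta)\log(8/\tau)/\pi^2\rceil$ has square at most $\tau/2$ on that interval. Its mean square with respect to $\mu$ is thus at most $3\tau/4$. Since $\log(4/\delta)\le\alpha^{-1}\log(8/\tau)$, Lemma~\ref{lem:adi} with $X_0=0$ proves (ii) for large $n$.
\end{proof}

\subsection{The Laplacian and the Mass Matrix}

For small tolerances, the full excess occurs on a standard model problem. Let $T_n=\operatorname{tridiag}(-1,2,-1)$, and let $b\in\mathbb{R}^n$ be standard Gaussian. Given $\chi\ge1$, choose a continuous nondecreasing function $w$ that equals $1$ on $[1,\kappa/16]$ and $\chi$ on $[\kappa/8,\kappa]$. Put
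\begin{equation}\label{eq:lap}
\hat A=I+\frac{\kappa-1}4T_n,\qquad M=w(\hat A),\qquad A=M\hat A,\qquad C=M^{1/2}bb^TM^{1/2}.
\end{equation}
For $\chi=1$ we have $M=I$, and $A$ is a shifted Laplacian.

In this subsection, $\mu$ is the arcsine probability measure on $[1,\kappa]$. The spectral measure of $\hat A$ and $b/\sqrt n$ converges to $\mu$ weakly in probability. Indeed, the integral of a fixed continuous function has the correct limiting mean and variance $O(1/n)$.

The next lemma is a Bernstein--Szeg\H{o} computation \cite[Section~2.6]{Sz}. It shows that stationary products for $\mu$ equioscillate, and so take no advantage of the uneven distribution of $\mu$ on a logarithmic scale.

\begin{lemma}\label{lem:arc}
Every $\mu$-stationary product $B$ satisfies $\int B^2\dd\mu\ge\frac12\max_{[1,\kappa]}B^2$.
\end{lemma}

\begin{proof}
Let $p=\deg B\ge1$ and write $\lambda=\frac{\kappa+1}2-\frac{\kappa-1}4(z+z^{-1})$. The uniform measure on $|z|=1$ is mapped to $\mu$. There are $d_j>0$ and $z_j\in(0,1)$ with $\lambda+\sigma_j=d_j(1-z_jz)(1-z_j/z)$. Put
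\[
\Theta(z)=\prod_{j=1}^p\frac{z-z_j}{1-z_jz}.
\]
Then $\tilde q\,\Theta=\prod_jd_j(z-z_j)(1-z_j/z)$ is a real Laurent polynomial of degree $p$. On the unit circle, $\tilde q\operatorname{Re}\Theta$ is therefore a nonzero polynomial in $\lambda$ of degree at most $p$. For $\deg g<p$, the function
\[
\frac{\Theta\,g}{\tilde q}=\frac{z^pg(\lambda)}{\prod_jd_j(1-z_jz)^2}
\]
is analytic in the closed unit disk and vanishes at $0$. Its mean on the circle is zero. Taking real parts shows that $\tilde q\operatorname{Re}\Theta$ is orthogonal to all such $g$ with respect to $\mathrm{d}\mu/\tilde q^2$, so it is a multiple of $q$. Thus $B=D\operatorname{Re}\Theta$ for a real constant $D$. Consequently $\max B^2=D^2$ and $\int B^2\dd\mu=D^2(1+\Theta(0)^2)/2$.
\end{proof}

\begin{theorem}\label{thm:lap}
There is an absolute constant $\kappa_0$ with the following property. Fix $\kappa\ge\kappa_0$, $\chi\ge1$ and $0<\tau\le1/(\chi\sqrt\kappa)$. With probability tending to one as $n\to\infty$, equation~\eqref{eq:lap} satisfies
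\[
\pst(\tau)-p_*(\tau)\ge\frac{\ell^2}{4\pi^2}+\frac{\ell\log\chi}{\pi^2}-O(\ell\log\ell+\log\chi).
\]
For $\chi=1$ and $\tau=\kappa^{-1/2}$, it also satisfies $\pst(\tau)/p_*(\tau)\ge2-O(\ell^{-1}\log\ell)$.
\end{theorem}

\begin{proof}
If the transformed residual is $B(\hat A)bb^TB(\hat A)$, then the relative residual in the original variables is the mean of $B^2$ with respect to $w$ times the spectral measure. Its limit is
\[
\varrho(B)=\int B^2w\dd\mu\Big/\int w\dd\mu.
\]
We have $\mu([1,\kappa/8])\le\frac2\pi\arcsin\sqrt{1/8}<\frac14$, and so $\frac34\chi\le\int w\dd\mu\le\chi$.

Let $B$ be $\mu$-stationary of degree $p$. By Lemma~\ref{lem:arc} and~\eqref{eq:zolo},
\[
\varrho(B)\ge\int_{\kappa/8}^\kappa B^2\dd\mu\ge\Bigl(\frac12-\frac14\Bigr)\max_{[1,\kappa]}B^2\ge\frac14e^{-\pi^2p/\Lambda}.
\]
The compactness argument shows that, with probability tending to one,
\begin{equation}\label{eq:lap1}
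\pst(\tau)\ge\frac\Lambda{\pi^2}\log\frac1{4\tau}.
\end{equation}

To bound $p_*$, let $F=F_1F_2F_3$, where
\begin{itemize}
\item $F_1$ is given by~\eqref{eq:gan} with $\theta=1/2$;
\item $F_2$ is a Zolotarev product for $[\kappa/16,\kappa]$ of degree $O(1+\log\chi)$ with $F_2^2\le1/\chi$ there, so that $F_2^2w\le1$ on $[1,\kappa]$;
\item $F_3$ is a Zolotarev product for $[1,\kappa]$ of degree $k=\bigl\lceil\frac\Lambda{\pi^2}\log\frac{6\ell}{\chi\sqrt\kappa\,\tau}\bigr\rceil$, which is positive by the assumption on $\tau$.
\end{itemize}
The complete elliptic integral
\[
\int\lambda^{-1/2}\dd\mu=\frac2{\pi\sqrt\kappa}\int_0^{\pi/2}\frac{\mathrm{d}\psi}{\sqrt{1-(1-\kappa^{-1})\sin^2\psi}}\sim\frac{\ell}{\pi\sqrt\kappa}
\]
is at most $\ell/\sqrt\kappa$ for large $\kappa$. Hence
\[
\varrho(F)\le\frac4{3\chi}\cdot\frac\ell{\sqrt\kappa}\cdot4e^{-\pi^2k/\Lambda}<\tau.
\]
By Lemma~\ref{lem:adi}, with probability tending to one,
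\begin{equation}\label{eq:lap2}
p_*(\tau)\le\frac\Lambda{\pi^2}\log\frac{6\ell}{\chi\sqrt\kappa\,\tau}+\frac{\ell^2}{4\pi^2}+O(\ell+\log\chi).
\end{equation}
Subtracting~\eqref{eq:lap2} from~\eqref{eq:lap1} and using $\Lambda\ge\ell$ gives
\[
\pst-p_*\ge\frac\ell{\pi^2}\log\frac{\chi\sqrt\kappa}{24\ell}-\frac{\ell^2}{4\pi^2}-O(\ell+\log\chi),
\]
which is the first claim. For $\chi=1$ and $\tau=\kappa^{-1/2}$, the two bounds read $\pst\ge\ell^2/(2\pi^2)-O(\ell)$ and $p_*\le\ell^2/(4\pi^2)+O(\ell\log\ell)$.
\end{proof}

\subsection{Local Minimizers}

The last example shows that the larger constant in Theorem~\ref{thm:upper}(ii) is necessary. We choose the Ritz values first and then build an equation around them.

\begin{theorem}\label{thm:local}
Let $\kappa$ be sufficiently large, let $m\ge1$, and put $p=\lfloor(\ell-6\log\ell-1)^2/(2\pi^2)\rfloor$. There is an equation with $M=I$, $\rank C=m$ and the spectrum of $A$ in $[1,\kappa]$ such that
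\begin{enumerate}
\item[(i)] $p_*(1/\ell)\le m$;
\item[(ii)] some local minimizer $X$ of rank $mp$, with positive definite Hessian, has $\res(X)>1-1/\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=1$ first. Put $\epsilon=\ell^{-2}$, $v_0=6\log\ell$, $a_0=\kappa$, and
\[
v_j=v_0+\pi\sqrt{2j},\qquad \sigma_j=\kappa e^{-v_j},\qquad a_j=\sigma_je^{-\epsilon}\qquad(1\le j\le p).
\]
We have $v_p\le\ell-1$ and $v_{j+1}-v_j\ge\pi^2/\ell>2\epsilon$. Thus $a_0>\sigma_1>a_1>\dots>\sigma_p>a_p>1$. Let $B=q/\tilde q$ have the zeros $\sigma_j$. By interlacing,
\[
\frac{q(\lambda)}{\prod_{i=0}^p(\lambda-a_i)}=\sum_{i=0}^p\frac{\nu_i}{\lambda-a_i}\qquad\text{with all }\nu_i>0.
\]
Letting $\lambda\to\infty$, and then setting $\lambda=\sigma_j$ and $\lambda=0$, gives
\begin{equation}\label{eq:nu}
\sum_i\nu_i=1,\qquad \sum_i\frac{\nu_i}{a_i-\sigma_j}=0,\qquad \sum_i\frac{\nu_i}{a_i}=\frac{e^{p\epsilon}}\kappa<\frac2\kappa.
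\end{equation}
Take $A=\operatorname{diag}(a_0,\dots,a_p)$ and $C=bb^T$ with $b_i=\sqrt{\nu_i}/|B(a_i)|$.

\emph{A local minimizer.} The second identity in~\eqref{eq:nu} is~\eqref{eq:orth} for the basis $g=q/(\lambda-\sigma_j)$. By Lemma~\ref{lem:op}(ii), there is a stationary point $X$ of rank $p$ with $R=rr^T$ and $r_i^2=\nu_i$. Since $\|r\|=1$, Lemma~\ref{lem:stat}(iv) gives $\lambda_p(X)\ge2/\kappa$. On the other hand, $R\preceq(r^TA^{-1}r)A$, and $r^TA^{-1}r<2/\kappa$ by~\eqref{eq:nu}. The Hessian is therefore positive definite by Lemma~\ref{lem:stat}(iii).

\emph{The size of $b$.} Fix $i\ge1$, and put $v=v_i+\epsilon$ and $d=v-v_0$. Let $N(t)$ count the indices $1\le j\le p$ with $|v_j-v|\le t$. Then $N(t)=0$ for $t<\epsilon$, and for all $t\ge0$,
\[
N(t)\le1+\frac{(d+t)^2-(d-t)_+^2}{2\pi^2}\le1+\frac{4dt+t^2}{2\pi^2}.
\]
Use~\eqref{eq:elem}, together with $G(\epsilon)\le\log(3/\epsilon)$ and $\int_0^\infty t^2/\sinh t\dd t=\frac72\zeta(3)<\pi^2/2$. This gives
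\[
-\log|B(a_i)|=\int_\epsilon^\infty\frac{N(t)}{\sinh t}\dd t\le\log\frac3\epsilon+\frac d2+\frac14.
\]
Since $e^{-d}=\ell^6a_i/\kappa$, it follows that $B(a_i)^2\ge\ell^2a_i/(15\kappa)$. By~\eqref{eq:nu},
\[
\sum_{i\ge1}b_i^2\le\frac{15\kappa}{\ell^2}\sum_i\frac{\nu_i}{a_i}\le\frac{30}{\ell^2}.
\]
Also $B(\kappa)^2\ge1-4pe^{-v_0}\ge1-\ell^{-4}$ by~\eqref{eq:elem}, so $b_0^2\le1+O(\ell^{-4})$. Hence $1=\|r\|^2\le\|b\|^2\le1+O(\ell^{-2})$, and
\[
\res(X)=\|b\|^{-2}>1-1/\ell
\]
for large $\kappa$. One ADI step with the shift $\kappa$ removes the component $b_0$ and does not enlarge the others. It gives a rank-one matrix with relative residual at most $30/\ell^2<1/\ell$.

For $m>1$, take the direct sum of $m$ copies. The relative residuals and the hypothesis of Lemma~\ref{lem:stat}(iii) are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper} with $m=\chi=1$ and from $\pst\le\pgl$. For large $\kappa$ we have $1/\ell\le\tau<1-1/\ell$. Theorem~\ref{thm:power} then gives
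\[
\liminf_{\kappa\to\infty}\ \ell^{-2}\sup(\pst-p_*)\ge\frac{1-2\alpha}{4\pi^2}
\]
for every $\alpha\in(0,1/2)$, and we let $\alpha\to0$. Theorem~\ref{thm:local} gives the lower bound for $\ploc-p_*$.
\end{proof}

\section{Conclusions}\label{sec:con}

For $M=I$ and a rank-one right-hand side, minimizing the energy error while testing the residual costs $(1+o(1))\log^2\kappa/(4\pi^2)$ extra ranks in the worst case, and no choice among the stationary points avoids this. Settling for arbitrary local minimizers doubles the worst-case excess. A method with a better guarantee must change the objective or return points that are not stationary for it.

Several questions remain. We proved that the factor $m$ in Theorem~\ref{thm:upper} is sharp only for local minimizers, and that the term in $\chi$ is sharp only in part~(i) with $m=1$ and $\tau\le1/(\chi\sqrt\kappa)$. The dimensions in Theorems~\ref{thm:power} and~\ref{thm:lap} and the inner tolerance in Proposition~\ref{prop:inexact} come from compactness and are not explicit. In particular, the lower bounds do not cover the unshifted Laplacian, or an inner tolerance that stays fixed as $\kappa$ grows. Finally, we do not claim that the warm start of~\cite{HH} leads to the local minimizer in Theorem~\ref{thm:local}; Theorems~\ref{thm:power} and~\ref{thm:lap} hold for every starting point.

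\end{document}
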